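# Sharp Worst-Case Risk Bounds for Empirical Uncertain Bayes Estimators in Three Area-level Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain prior sets an area mean equal to its synthetic value with some probability and otherwise draws it from a conjugate distribution. Fitting this prior by marginal maximum likelihood gives the empirical uncertain Bayes (EUB) estimator of Sugasawa, Kubokawa and Ogasawara. We study how much this estimator can lose when the sampling model is correct but the prior is not. Consider the Fay–Herriot, Poisson-gamma or binomial-beta model with $m$ areas of common precision $n$, an estimated intercept and no other covariate, and area means in a fixed compact interval inside the mean space. As $m,n\to\infty$ at any relative rate, the maximum risk of the EUB estimator relative to the direct estimator is $\{1-(\log 2)^2+o(1)\}\log n$, whereas that of the usual empirical Bayes estimator stays bounded. The lower bound persists with any $o(m)$ further covariates. It comes from explicit random effect distributions, under which the leading term of the conditional mean squared error estimate is too small by a power of $n$ in almost all areas. For the Fay–Herriot model with common sampling variance $D$ and $o(m)$ covariates, we also show that random effects of variance $V$, whatever their distribution, give an asymptotic average mean squared error of at most $D\log(1+V/D)$.

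## 1. Introduction

Model-based small area estimators gain precision by pulling a direct estimate toward a value predicted from all the areas; see Rao and Molina (2015) for a general account. In the model of Fay and Herriot (1979), one assumes

$$
y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^t\beta+v_i,\qquad i=1,\ldots,m,
$$

with $\varepsilon_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$. The resulting Bayes rule is linear, so its mean squared error (MSE) depends on the random effects only through two moments. Lahiri and Rao (1995) showed that the usual MSE estimator is also robust to non-normal random effects.

Following the proposal of Datta, Hall and Mandal (2011) to test for the presence of random effects, Datta and Mandal (2015) allowed each $v_i$ to vanish with positive probability. Sugasawa, Kubokawa and Ogasawara (2017), hereafter SKO, carried this prior over to count data and estimated its parameters by maximum likelihood (ML). They called the result the empirical uncertain Bayes (EUB) estimator and, assuming the prior correct, derived a second-order unbiased estimator of its conditional MSE. In their simulations it was about as good as the usual empirical Bayes (EB) estimator or better, and changing the random effect distribution altered its MSE by around 10%. This raises the question of how far such guarantees can be extended to arbitrary area means.

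Related work does not settle the question. The normal version of the prior was fitted by ML in George and Foster (2000). Johnstone and Silverman (2004) proved that the risk is uniformly bounded when the point mass has a known location and the continuous component, or slab, is a fixed heavy-tailed density. Their theory excludes normal slabs and estimated scales. A normal slab of fixed variance overshrinks large signals (Castillo and van der Vaart, 2012), but a fitted variance can grow to accommodate them. For a fixed misspecified prior in the normal model, Chen (2024) obtained a risk bound of order $V+D$ when the true and working priors are centered and have variances at most $V$. Xie, Kou and Brown (2012) and Ghosh, Ignatiadis, Koehler and Lee (2026) showed that ML tuning can be inferior to risk-based tuning under misspecification.

The closest phenomenon is the unbounded scaled maximum risk of consistent model selection and related averaging rules (Yang, 2005; Leeb and Pötscher, 2008). In the EUB method, however, the weight and location of the point mass and the scale of the slab are all learned from many areas, and the likelihood is free to remove the point mass altogether.

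In this paper, we show that learning these parameters does not keep the risk bounded, and we find its exact growth. In the balanced intercept-only versions of all three models of SKO, with area means in a compact interval, the maximum relative risk is asymptotic to $\kappa\log n$ as the number of areas and their precision $n$ grow, where

$$
\kappa=1-(\log 2)^2=0.5195\ldots .
$$

If the synthetic mean is known, the constant is $1$ instead. The mechanism is that a few outlying areas force the fitted slab to be wide. The remaining areas are then assigned to the point mass, although they lie many standard errors from it. For the balanced Fay–Herriot model we also give a distribution-free guarantee that does not require large $n$.

Section 2 describes the models and two tools. Section 3 gives the lower bound, the matching upper bound and a consequence for conditional MSE estimation. Section 4 treats the Fay–Herriot model with a fixed sampling variance, and Section 5 concludes. The longer proofs are in the Appendix.

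## 2. The EUB Estimator and Its Marginal Deviance

### 2.1 Model setup and relative risk

Given $\mu=(\mu_1,\ldots,\mu_m)$, let $y_1,\ldots,y_m$ be independent with means $\mu_i\in\mathcal M$ and variances $Q(\mu_i)/n_i$, where the $n_i$ are known. We consider the following models.

| Model | Sampling distribution | $\mathcal M$ | $Q(\mu)$ | Slab $\pi_{\nu,\xi}$ |
|---|---|---|---|---|
| Fay–Herriot | $y_i\sim N(\mu_i,1/n_i)$ | $\mathbb R$ | $1$ | $N(\xi,1/\nu)$ |
| Poisson-gamma | $n_iy_i\sim{\rm Po}(n_i\mu_i)$ | $(0,\infty)$ | $\mu$ | ${\rm Ga}(\nu\xi,\nu)$ |
| Binomial-beta | $n_iy_i\sim{\rm Bin}(n_i,\mu_i)$ | $(0,1)$ | $\mu(1-\mu)$ | ${\rm Beta}(\nu\xi,\nu(1-\xi))$ |

The working prior for $\mu_i$ is $(1-p)\delta_{\xi_i}+p\,\pi_{\nu,\xi_i}$. The synthetic mean $\xi_i$ is respectively the identity, exponential or logistic function of $x_i^t\beta$, with nonrandom $x_i\in\mathbb R^q$. The hyperparameter $\phi=(\beta,\nu,p)$ ranges over $\mathbb R^q\times(0,\infty]\times[0,1]$, where $\pi_{\infty,\xi}=\delta_\xi$. The posterior mean is

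$$
\widetilde\mu_i(\phi)=(1-r_i)\xi_i+r_i\eta_i,\qquad \eta_i=\frac{n_iy_i+\nu\xi_i}{n_i+\nu},
$$

where $r_i$ is the posterior probability of the slab.

For a nonrandom $\tau\ge0$, we call a measurable $\widehat\phi$ a *$\tau$-maximizer* if its marginal log-likelihood is within $m\tau/2$ of the supremum. The ML estimator corresponds to $\tau=0$, and a positive tolerance covers count data for which the supremum is not attained. The EUB estimator is $\widehat\mu_i=\widetilde\mu_i(\widehat\phi)$. The EB estimator is defined in the same way with $p$ fixed at $1$.

Throughout, $K\subset\mathcal M$ is a fixed compact interval of positive length. We define

$$
R(\widehat\mu,\mu)=\frac1m\sum_{i=1}^m\frac{n_i}{Q(\mu_i)}{\rm E}_\mu(\widehat\mu_i-\mu_i)^2,
\qquad
R^*(\widehat\mu)=\sup_{\mu\in K^m}R(\widehat\mu,\mu).
$$

The direct estimator has $R\equiv1$. By the *known-mean case* we mean the variant in which every $\xi_i$ is fixed at an interior point $\mu_0$ of $K$ and only $(\nu,p)$ is estimated.

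### 2.2 Bounds for the marginal deviance

Let $d(y,\mu)=2\int_\mu^y(y-u)Q(u)^{-1}du$ be the unit deviance. In all three models it is convex in $\mu$, and

$$
\frac{(y-\mu)^2}{\max Q}\le d(y,\mu)\le\frac{(y-\mu)^2}{\min Q},\tag{1}
$$

where the extrema are over the segment between $y$ and $\mu$.

We drop the index $i$ for the moment. The likelihood is $\exp\{-nd(y,\mu)/2\}$ times a factor free of $\mu$. The deviances of the point mass, the slab and their mixture are

$$
S=nd(y,\xi),\qquad T=-2\log\int e^{-nd(y,\mu)/2}\pi_{\nu,\xi}(d\mu),\qquad
\Delta=-2\log\{(1-p)e^{-S/2}+pe^{-T/2}\}.
$$

All three are nonnegative. We have $r=pe^{(\Delta-T)/2}$ and $1-r=(1-p)e^{(\Delta-S)/2}$. Hence $\Delta-(1-r)S-rT$ is twice a Kullback–Leibler divergence between Bernoulli distributions, and

$$
\Delta\ge(1-r)S+rT,\qquad r\le e^{(\Delta-T)/2},\qquad 1-r\le e^{(\Delta-S)/2}.\tag{2}
$$

When $p=1/2$, we also have $\Delta\le\min(S,T)+\log4$. A bar denotes an average over the $m$ areas, so a $\tau$-maximizer is characterized by $\overline\Delta(\widehat\phi)\le\inf_\phi\overline\Delta(\phi)+\tau$.

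To describe $T$, put

$$
t=|y-\xi|,\qquad w=\frac{n\nu}{n+\nu},\qquad
\Lambda=\log\frac{n}{\max(1,w)},\qquad U=nd(y,\eta)+\nu d(\xi,\eta).
$$

For $\nu=\infty$ we set $w=n$, $\eta=\xi$ and $U=S$. Note that $0\le\Lambda\le\log n$ when $n\ge1$.

**Lemma 1.** *Let $J\subset\mathcal M$ be a compact interval and $n\ge1$. There are constants $c,C>0$, depending only on the model and $J$, with the following properties.*

*(i) For all $y$, $\xi$ and $\nu$, we have $U\le S$ and $U\le T+C$.*

*(ii) If $y\in J$, then $U\ge cwt^2/(1+t)$ and $T\ge\Lambda+U/2-C$.*

*(iii) If $\xi\in J$ and $w\ge1$, then $\max(S,T)\le Cn(1+y^2)$. If also $y\in J$, then $T\le\Lambda+Cwt^2+C$.*

### 2.3 An extremal problem

Informally, Lemma 1 says that under a wide slab an area contributes about $\min(S,\Lambda)$ to the deviance. The fitted intercept therefore minimizes a truncated sum of squares, a location criterion that goes back to Huber (1964). Areas inside the truncation window are shrunk to its center. We must thus ask how large the second moment inside the window can be, given that no shift of the window lowers the criterion. The next lemma shows that the answer is $\kappa\Lambda$.

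Let $\omega(z)=\min(z^2,1)$, and let $Z^*$ have the density

$$
e^{|z|-1},\qquad 1-\log2\le|z|\le1.\tag{3}
$$

**Lemma 2.** *(i) Let $z_1,\ldots,z_k\in\mathbb R$, $r_1,\ldots,r_k\in[0,1]$ and $\Lambda,\zeta\ge0$. Suppose that*

$$
\sum_i\{(1-r_i)z_i^2+r_i\Lambda\}\le\sum_i\min\{(z_i-a)^2,\Lambda\}+\zeta
\quad\text{for all }|a|\le\sqrt\Lambda .
$$

*Then $\sum_i(1-r_i)(z_i^2-\Lambda)_+\le\zeta$ and $\sum_i(1-r_i)z_i^2\le\kappa k\Lambda+4\zeta$.*

*(ii) We have ${\rm E}(Z^*)^2=\kappa$. For $0<\rho<1$, the function $H(a)={\rm E}\,\omega(\rho Z^*-a)$ satisfies $\inf_{|a|\ge\delta}H(a)>H(0)=\rho^2\kappa$ for every $\delta>0$.*

## 3. Maximum Risk of the EUB Estimator

### 3.1 Lower bound and least favorable distributions

We consider sequences of problems satisfying the following conditions.

**Assumption 1.**

(i) $m\to\infty$, $q/m\to0$, and the covariates include an intercept.

(ii) $n=\min_in_i\to\infty$ and $\max_i\log n_i/\log n\to1$.

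(iii) $\widehat\phi$ is a $\tau$-maximizer with $\tau=o(\log n)$.

No relation between $m$ and $n$ is imposed, so $n$ may grow arbitrarily slowly. Condition (iii) also covers a choice between the ML fits of the EB and EUB models by AIC or BIC, since the selected fit is a $\tau$-maximizer with $\tau=\max(2,\log m)/m$. In the known-mean case, (i) means only that $m\to\infty$, and we put $q=1$ in (4) below.

Fix an interior point $\mu_0$ of $K$ and $0<\rho<1$, and set

$$
\sigma_i^2=\frac{Q(\mu_0)\log n}{n_i},\qquad
\alpha=\max\Big\{\frac1{\log n},\sqrt{\frac qm}\Big\}.\tag{4}
$$

Let $Z_1,\ldots,Z_m$ be independent copies of $\rho Z^*$. Independently of these and across areas, choose

$$
\mu_i=\begin{cases}\mu_0+\sigma_iZ_i&\text{with probability }1-\alpha,\\
\text{each endpoint of }K&\text{with probability }\alpha/2.\end{cases}\tag{5}
$$

For large $n$ this distribution is supported on $K^m$. If the $n_i$ are equal, the area means are independent and identically distributed. Evaluating the risk under (5) and letting $\rho\uparrow1$ gives the following result.

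**Theorem 1.** *Under Assumption 1, in each of the three models,*

$$
\liminf\frac{R^*(\widehat\mu^{\rm EUB})}{\log n}\ge1-(\log2)^2 .
$$

*In the known-mean case, the lower limit is at least $1$.*

### 3.2 A matching upper bound

Neither constant can be increased, and the logarithm disappears when the point mass is removed.

**Theorem 2.** *In any of the three models, suppose that $n_1=\cdots=n_m=n$ and that the intercept is the only covariate. There are $C$ and $n_0$, depending only on the model and $K$, such that for all $m\ge1$, $n\ge n_0$ and $0\le\tau\le\log n$, the estimators based on $\tau$-maximizers satisfy*

$$
R^*(\widehat\mu^{\rm EUB})\le\kappa\log n+C(\sqrt{\log n}+\tau),\qquad
R^*(\widehat\mu^{\rm EB})\le C(1+\tau).
$$

*In the known-mean case with equal $n_i$, the first bound holds with $1$ in place of $\kappa$.*

Thus, in the balanced intercept-only model with bounded $\tau$,

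$$
\lim_{m,n\to\infty}\frac{R^*(\widehat\mu^{\rm EUB})}{\log n}=1-(\log2)^2,
\qquad R^*(\widehat\mu^{\rm EB})=O(1).
$$

The limit depends neither on the model nor on $K$.

### 3.3 Conditional MSE under the least favorable distributions

The leading term of the conditional MSE estimator of SKO is the fitted posterior variance

$$
R_{1i}=\Big(\frac{n_i}{n_i+\widehat\nu}\Big)^2(y_i-\widehat\xi_i)^2r_i(1-r_i)
+\frac{r_iQ(\eta_i)}{n_i+\widehat\nu-v_2},\tag{6}
$$

where $r_i$ and $\eta_i$ are evaluated at $\widehat\phi$. Here $v_2=-1$ in the binomial-beta model and $v_2=0$ otherwise. Under (5), this term gives no warning of the large errors.

**Theorem 3.** *Suppose that Assumption 1 holds and that the area means follow (5). Let $0<b<(1-\rho^2)/2$. The proportion of areas in which both*

$$
\frac{n_i(\widehat\mu_i-\mu_i)^2}{Q(\mu_i)}\ge\frac{\rho^2}{16}\log n
\qquad\text{and}\qquad n_iR_{1i}\le n^{-b}
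$$

*hold converges to $1$ in probability.*

This does not conflict with the theorems of SKO, which assume that the uncertain prior is correct and the $n_i$ are bounded.

## 4. The Fay–Herriot Model with a Fixed Sampling Variance

We now give a guarantee that holds at every precision. Consider the Fay–Herriot model with $1/n_i=D$, and let $\widehat\phi$ be an exact ML estimator, whose existence is checked in A6. The covariates are arbitrary, and $q=0$ is allowed, meaning $\xi_i=0$. By rescaling we take $D=1$ in the derivation.

At $\widehat\phi$, write $e_i=y_i-x_i^t\widehat\beta$, $p=\widehat p$, $B=1/(1+\widehat\nu)$ and

$$
\ell(e)=\sqrt{1-B}\exp(Be^2/2),\qquad h(e)=\log\{1-p+p\ell(e)\}.
$$

Then $\Delta_i=e_i^2-2h(e_i)$ and $\widehat\mu_i=x_i^t\widehat\beta+h'(e_i)$, where $h'(e)=rBe$ and $r=p\ell(e)\exp\{-h(e)\}$.

The logarithmic Sobolev inequality of Gross (1975) states that the mean of $h'^2$ is at least twice that of $h$ under the fitted residual density. At the ML estimator, the same inequality holds under the empirical distribution of the residuals, however poor the fit.

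**Lemma 3.** *For every data set, $\overline{h'^2}\ge2\,\overline h$, where the functions are evaluated at $e_1,\ldots,e_m$.*

*Proof.* Both sides vanish if $p=0$. Otherwise, keep $\widehat\beta$ and replace $(p,1-B)$ by $(p^2,(1-B)^2)$. This changes $h$ into

$$
h^\dagger=\log\{1-p^2+p^2\ell^2\exp(-B^2e^2/2)\},
$$

and $\overline{h^\dagger}\le\overline h$ by maximality. If $p=1$, then $h^\dagger=2h-h'^2/2$ and the claim follows.

If $0<p<1$, the score equation for $p$ gives $\overline r=p$. Apply Jensen's inequality with weights $r^2$ and $1-r^2$, and use $\exp h=p\ell/r=(1-p)/(1-r)$. This gives

$$
\begin{aligned}
h^\dagger&\ge r^2\Big(\log\frac{p^2\ell^2}{r^2}-\frac{B^2e^2}2\Big)+(1-r^2)\log\frac{1-p^2}{1-r^2}\\
&=2h-\tfrac12h'^2+2(1-r^2)(\operatorname{artanh}p-\operatorname{artanh}r)\\
&\ge2h-\tfrac12h'^2+2(p-r).
\end{aligned}
$$

The last step uses the convexity of $\operatorname{artanh}$ on $[0,1)$. Averaging completes the proof. ∎

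A direct calculation gives $h''+h'^2-eh'=rB\{1-(1-B)e^2\}$. The average of this quantity is zero, by the score equation for $B$ if $pB>0$ and trivially otherwise. Hence Stein's (1981) risk formula, with $\widehat\phi$ substituted, satisfies

$$
\widehat R:=\overline{(e-h')^2}+2\,\overline{h''}-1
=\overline{e^2}-\overline{h'^2}-1\le\overline\Delta-1.\tag{7}
$$

Let $V=\min_\beta m^{-1}\sum_i(\mu_i-x_i^t\beta)^2$, attained at $\beta_0$. Comparison with the hyperparameter $(\beta_0,1/V,1)$ yields

$$
{\rm E}\,\overline\Delta\le\log(1+V)+\frac{{\rm E}\,\overline{(y-x^t\beta_0)^2}}{1+V}=\log(1+V)+1.\tag{8}
$$

Thus ${\rm E}\widehat R\le\log(1+V)$. The effect of estimating $\phi$ on Stein's formula is controlled in A6, and we arrive at the following theorem.

**Theorem 4.** *In the Fay–Herriot model with common sampling variance $D$, let $\widehat\phi$ be an ML estimator, and let $m\to\infty$ with $q/m\to0$. There is a sequence $\delta_m\to0$, not depending on $D$, $\mu$ or the covariate values, such that*

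$$
R(\widehat\mu^{\rm EUB},\mu)\le(1+\delta_m)\log(1+V/D)+\delta_m\qquad\text{for all }\mu\in\mathbb R^m,
$$

*where $V=\min_\beta m^{-1}\sum_i(\mu_i-x_i^t\beta)^2$.*

By Jensen's inequality, the same bound holds for the risk averaged over any random effects that are independent of the sampling errors and satisfy ${\rm E}v_i^2\le V$. In particular, the EUB estimator is asymptotically no worse than the direct estimator whenever $V\le(\mathrm e-1)D$. The coefficient of the logarithm cannot be reduced, as the known-mean case of Theorem 1 shows with $K=[-1,1]$, $\mu_0=0$ and $D=1/n$.

## 5. Concluding Remarks

In the three models considered, a likelihood fit of the uncertain prior cannot have a relative risk bound that is uniform over area means and precisions. In the balanced intercept-only case, the best possible guarantee is $\{1-(\log2)^2+o(1)\}\log n$. This growth is slow, and Theorem 4 shows that the balanced Fay–Herriot estimator is asymptotically safe when the random effects are moderate.

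We have not determined the sharp constant for general covariates, or the exact maximum risk at a fixed value of $V/D$. The results concern global or nearly global maximizers of the likelihood. They do not cover arbitrary fixed points of an EM algorithm, or the hierarchical Bayes estimator of Datta and Mandal (2015).

## Appendix

The positive constants $c$ and $C$ may change from line to line. In A4 and A5 we write $L=\log n$.

**A1. Proof of Lemma 1.** If $\nu=\infty$, then $U=T=S$ and $\Lambda=0$, and the claims follow from the bounds on $d$ used below. Let $\nu<\infty$. The slab has density $e^{-\nu d(\xi,\mu)/2}/\{Q(\mu)I(\nu,\xi)\}$, where $I$ is the normalizing constant. We have

$$
nd(y,\mu)+\nu d(\xi,\mu)=U+(n+\nu)d(\eta,\mu),
$$

because the two sides have the same derivative in $\mu$ and agree at $\eta$. Taking $\mu=\xi$ gives $U\le S$, and integrating gives $T=U+2\log\{I(\nu,\xi)/I(n+\nu,\eta)\}$.

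Put $x=\nu Q(\xi)$. Let $G(x)=1/x$ in the normal model and $G(x)=(1+x)/x^2$ in the other two. We claim that $I(\nu,\xi)^2\asymp G(x)$ with absolute constants. In the normal model, $I^2=2\pi/\nu$. For the other models let $\Gamma^*(a)=\Gamma(a)(\mathrm e/a)^a$. Stirling's formula and the behavior at zero give $\Gamma^*(a)^2\asymp(1+a)/a^2$. In the Poisson model, $I=\Gamma^*(x)$. In the binomial model, $I=\Gamma^*(\nu\xi)\Gamma^*(\nu-\nu\xi)/\Gamma^*(\nu)$, so

$$
I^2\asymp x^{-2}\{1+x-x/(1+\nu)\}\asymp G(x),
$$

since $x\le\nu/4$. Therefore, with $x_1=(n+\nu)Q(\eta)$,

$$
T=U+\log\frac{G(x)}{G(x_1)}+O(1),\qquad \frac{x_1}x=\frac nw\,\frac{Q(\eta)}{Q(\xi)}.\tag{9}
$$

Concavity of $Q$ gives $x_1\ge nQ(y)+x\ge x$. As $xG(x)$ is nonincreasing, $G(x)/G(x_1)\ge x_1/x\ge1$. This proves (i).

If $y\in J$, then $Q\le C(1+t)$ between $y$ and $\xi$. The first part of (ii) follows from (1) and the identity $n(y-\eta)^2+\nu(\xi-\eta)^2=wt^2$. It implies $w(1+t)\le C\max(1,w)(1+U)$. Moreover, $Q(\eta)\ge\min\{Q(y),Q(\xi)\}$, so $Q(\eta)/Q(\xi)\ge c/(1+t)$. Now (9) gives

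$$
T\ge\Lambda+U-\log(1+U)-C\ge\Lambda+U/2-C.
$$

Under the conditions of (iii), $x\ge c$, so $G(x)/G(x_1)\le Cx_1/x$ and $T\le U+\Lambda+\log Q(\eta)+C$. For arbitrary $y$, use $U\le S\le Cn(1+y^2)$ and $Q(\eta)\le C(1+|y|)$. For $y\in J$, (1) gives $U\le Cwt^2$. ∎

**A2. Proof of Lemma 2.** Write $a_0=\log2$.

(i) We have

$$
(1-r)z^2+r\Lambda\ge\min(z^2,\Lambda)+(1-r)(z^2-\Lambda)_+ .\tag{10}
$$

Taking $a=0$ in the hypothesis gives the first claim, and also the second if $\Lambda=0$. Otherwise rescale so that $\Lambda=1$.

Let $\lambda$ be the measure on $[0,a_0]$ with density $a_0e^a$ and an additional atom of mass $2(1-a_0)$ at $a_0$. Its total mass is $2-a_0$, and $\int a^2\lambda(da)=2a_0(1-a_0)$. Define the even function

$$
\Phi(z)=\kappa+\int\{\omega(z)-\tfrac12\omega(z-a)-\tfrac12\omega(z+a)\}\lambda(da).
$$

The hypothesis and (10) give $\sum_i\Phi(z_i)\le\kappa k+2\zeta$.

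For $z=1-s\in[0,1]$, the integrand equals $-a^2+(a-s)_++(a-s)_+^2/2$. Put $v=(a_0-s)_+$. Since $e^a\{(a-s)+(a-s)^2/2\}$ is the derivative of $e^a(a-s)^2/2$,

$$
\Phi(z)=(1-a_0)^2+2(1-a_0)(v+v^2/2)+a_0v^2=(1-a_0+v)^2\ge z^2.
$$

In particular $\Phi(1)=1$.

For $z\ge1$, we have $\Phi(z)=\kappa+\frac12\int\{1-\omega(z-a)\}\lambda(da)\ge0$. As $\omega$ is $2$-Lipschitz, also $\Phi(z)\ge1-2(z-1)\ge2-z^2$.

Consequently $(1-r)z^2\le\Phi(z)+2(1-r)(z^2-1)_+$ for all $z$ and all $r\in[0,1]$. Summing proves the second claim.

(ii) First,

$$
{\rm E}(Z^*)^2=2\int_0^{a_0}(1-s)^2e^{-s}ds=2\big[-(1+s^2)e^{-s}\big]_0^{a_0}=\kappa .
$$

The function $H_1(a)={\rm E}\,\omega(Z^*-a)$ is even, and $H_1'(a)=2{\rm E}\{(a-Z^*)1(Z^*>a-1)\}$ for $a\ge0$. For $0\le a\le a_0$, this derivative is $2a-2\int_0^a(a+1-s)e^{-s}ds=0$. For $a_0\le a\le1$ it equals $a-a_0$, and for $a\ge1$ its integrand is nonnegative. Hence $H_1\ge\kappa$.

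For $a\ne0$, the event $|Z^*-a/\rho|>1$ has positive probability, so

$$
H(a)=\rho^2{\rm E}\min\{(Z^*-a/\rho)^2,\rho^{-2}\}>\rho^2H_1(a/\rho)\ge H(0).
$$

The claim follows because $H$ is continuous and equals $1$ for $|a|\ge2$. ∎

**A3. A uniform law of large numbers.** The following standard argument lets us avoid conditions on the covariate values.

**Lemma 4.** *Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent real variables with a fixed common distribution, and let $\mathcal A$ be a compact interval. Let $F$ be continuous on $\mathcal A\times[0,1]^2\times\mathbb R$, with ${\rm E}\sup_{a,\gamma}|F(a,\gamma,\varepsilon_1)|<\infty$. Put $F_0(a,\gamma,\varepsilon)=F(a,\gamma,\varepsilon)-{\rm E}F(a,\gamma,\varepsilon_1)$. If $m\to\infty$ and $q/m\to0$, then*

$$
{\rm E}\sup_{\beta,\gamma}\Big|\frac1m\sum_{i=1}^mF_0\big(a_i(x_i^t\beta),\gamma,\varepsilon_i\big)\Big|\to0,
$$

*uniformly over nonrandom $x_i\in\mathbb R^q$ and nonrandom monotone functions $a_i:\mathbb R\to\mathcal A$.*

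*Proof.* We may assume $q\ge1$. Fix $\delta>0$. Multiplying $F$ by $1(|\varepsilon|\le M)$ changes the expectation by at most $\delta$ if $M$ is large. By uniform continuity, at a further cost of $\delta$ we may round $a$ monotonically to a grid of $k$ points and $\gamma$ to a finite net.

The rounded vector $(a_i(x_i^t\beta))_{i\le m}$ is determined by the signs of at most $km$ affine functions of $\beta$. By the usual count of faces of a hyperplane arrangement, it takes at most $\sum_{j\le q}2^j\binom{km}j\le(2\mathrm ekm/q)^q$ values. Hoeffding's inequality bounds the remaining expected maximum by $C_\delta\{(q/m)\log(2\mathrm ekm/q)\}^{1/2}$, which tends to zero. ∎

**A4. Proofs of Theorems 1 and 3.** Probabilities refer to (5) and the sampling model jointly. Fix a compact interval $J\subset\mathcal M$ containing $K$ in its interior. Call an area *outlying* if an endpoint was chosen in (5), and *typical* if $|y_i-\mu_i|\le L^{1/4}n_i^{-1/2}$. Given $\mu$, each area is typical with probability at least $1-CL^{-1/2}$. Hence the set $\mathcal T$ of typical non-outlying areas satisfies $|\mathcal T|/m\to1$ in probability.

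*Step 1: an upper bound for the fitted deviance.* Consider the hyperparameter with $\xi_i\equiv\mu_0$, $\nu=2$ and $p=1/2$. By (1), its value of $S_i/L$ is $Z_i^2+o(1)$, uniformly on $\mathcal T$. By Lemma 1(iii), its value of $T_i$ is at most $\log n_i+C$ if $y_i\in J$. If $y_i\notin J$, it is at most $Cn_i(1+y_i^2)\le Cn_i(y_i-\mu_i)^2$, which has bounded expectation. Assumption 1 therefore gives

$$
\overline\Delta(\widehat\phi)/L\le\overline{Z^2}+o_p(1)=H(0)+o_p(1).\tag{11}
$$

From now on, all quantities are evaluated at $\widehat\phi$.

*Step 2: the fitted slab is wide.* The number of outlying areas is $\alpha m\{1+o_p(1)\}$, and $q/(\alpha m)\to0$. Condition on this set of areas and apply Lemma 4 to it, with $\varepsilon_i=\mu_i$, $F=|a-\varepsilon|$, and $a_i$ the projection of $\xi_i$ onto $K$. For every $a\in K$ the mean of $F$ is $|K|/2$, where $|K|$ is the length of $K$. Since $F\le|K|$, a fraction at least $1/3-o_p(1)$ of the outlying areas have $|\widehat\xi_i-\mu_i|\ge|K|/4$.

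With probability tending to one, there are thus at least $\alpha m/4$ areas with $y_i\in J$ and $t_i\ge|K|/8$. For these areas, (2) and Lemma 1 give

$$
\Delta_i\ge U_i/2-C\ge c\min(n,\widehat\nu)-C.
$$

By (11) and the nonnegativity of all $\Delta_i$, we get $\min(n,\widehat\nu)\le CL/\alpha\le CL^2$. Hence $\widehat\nu\le CL^2$. As $w_i\le\widehat\nu$, Lemma 1(ii) shows that, with probability tending to one,

$$
T_i\ge L-2\log L-C\qquad\text{for all }i\in\mathcal T.\tag{12}
$$

*Step 3: the location of the point mass.* Let $a_i$ be the projection of $(\widehat\xi_i-\mu_0)/\sigma_i$ onto $[-3,3]$. Uniformly on $\mathcal T$,

$$
\min(S_i/L,1)=\omega(Z_i-a_i)+o(1).
$$

This follows from (1) if $|a_i|<3$. If $|a_i|=3$, both minima equal $1$ for large $n$, because $d(y,\cdot)$ increases away from $y$. With (2) and (12) we obtain

$$
\Delta_i/L\ge\omega(Z_i-a_i)-o(1)\ge Z_i^2-2|a_i|-o(1),\qquad i\in\mathcal T.\tag{13}
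$$

Lemma 4 gives $\overline{\omega(Z-a)}=\overline{H(a)}+o_p(1)$. So (11) and (13) imply $\overline{H(a)}\le H(0)+o_p(1)$, and Lemma 2(ii) yields $\overline{|a|}=o_p(1)$. By (13), the negative parts of $\Delta_i/L-Z_i^2$ have average $o_p(1)$. By (11), so do the positive parts.

*Step 4: the estimation error.* Choose $0<b<b_1<(1-\rho^2)/2$ and $0<\delta<1-\rho^2-2b_1$. All but $o_p(m)$ areas belong to $\mathcal T$ and satisfy $|a_i|\le\delta$ and $\Delta_i\le(\rho^2+\delta)L$. For these areas, (2) and (12) give $r_i\le n^{-b_1}$, and we have $|y_i-\widehat\xi_i|\le3\sigma_i$. Therefore $|\widehat\mu_i-\mu_0|\le2\delta\sigma_i$ for large $n$, and

$$
\frac{n_i(\widehat\mu_i-\mu_i)^2}{Q(\mu_i)}\ge\{1-o(1)\}L\,(|Z_i|-2\delta)_+^2,
\qquad n_iR_{1i}\le CLn^{-b_1}\le n^{-b}.
$$

Since $|Z_i|\ge\rho(1-\log2)>\rho/4$, a sufficiently small $\delta$ proves Theorem 3.

As $\delta$ is arbitrary, the average loss is at least $L\{\rho^2\kappa-o_p(1)\}$. The loss is nonnegative, so its expectation is at least $L\{\rho^2\kappa-o(1)\}$. This expectation is at most $R^*$, and letting $\rho\uparrow1$ proves the first part of Theorem 1.

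In the known-mean case, take $Z_i=\pm\rho$ with equal probabilities. Then $a_i=0$ automatically, and the same argument gives $\rho^2$ in place of $\rho^2\kappa$. ∎

**A5. Proof of Theorem 2.** Fix $\mu\in K^m$ and compact intervals $K\subset J_1\subset J_2\subset J\subset\mathcal M$, each contained in the interior of the next. Throughout, $n$ is sufficiently large.

Call an area *good* if $|y_i-\mu_i|\le n^{-1/4}$, and *bad* otherwise. Good areas have $y_i\in J_1$. Write $\sum'$ for $m^{-1}\sum_{\rm good}$, and put $N=m^{-1}\sum_{\rm bad}(1+y_i^2)$. The moment bounds ${\rm E}|y_i-\mu_i|^{2k}\le C_kn^{-k}$, with the Markov and Cauchy–Schwarz inequalities, give

$$
n\,{\rm E}N\le C,\qquad nm\operatorname{Var}N\le C.\tag{14}
$$

Let $\mathcal E=m^{-1}\sum_in(\widehat\mu_i-y_i)^2/Q(\mu_i)$. By Minkowski's inequality, $R^{1/2}\le1+({\rm E}\mathcal E)^{1/2}$. It suffices to prove ${\rm E}\mathcal E\le\kappa L+C(\log L+\tau)$ for the EUB estimator and ${\rm E}\mathcal E\le C(1+\tau)$ for the EB estimator.

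Unmarked quantities are evaluated at $\widehat\phi$. Comparison with a hyperparameter having $p=1$, $w=1$ and $\xi\in K$ gives, by Lemma 1(iii),

$$
\overline\Delta\le L+C(1+nN)+\tau.\tag{15}
$$

*Case 1: $\widehat\xi\in J_2$.* In good areas, (2) and Lemma 1 give

$$
wt_i^2\le CU_i,\qquad U_i\le2\Delta_i+C.\tag{16}
$$

For $|a|\le\sqrt\Lambda$, compare the EUB fit with

$$
\xi^\dagger=\widehat\xi+a\{Q(\widehat\xi)/n\}^{1/2}\in J,\qquad w^\dagger=\max(1,w/L),\qquad p^\dagger=1/2.
$$

We have $\Lambda^\dagger\le\Lambda+\log L$. In good areas, $w^\dagger(y_i-\xi^\dagger)^2\le C+2wt_i^2/L$, because $w\le n$ and $a^2\le L$. So Lemma 1(iii) and (16) give

$$
T_i^\dagger\le\Lambda+\log L+C+C\Delta_i/L.
$$

Let $z_i=\operatorname{sign}(y_i-\widehat\xi)\sqrt{S_i}$. If a good area has $|z_i-a|\le\sqrt\Lambda$, then $y_i$, $\widehat\xi$ and $\xi^\dagger$ lie within $C\sqrt{L/n}$ of one another. In that case (1) gives $S_i^\dagger=(z_i-a)^2+O(L^{3/2}n^{-1/2})$. Hence every good area satisfies

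$$
\Delta_i^\dagger\le\min\{(z_i-a)^2,\Lambda\}+\log L+C+C\Delta_i/L.
$$

Bad areas have $\Delta_i^\dagger\le Cn(1+y_i^2)$. Now use $\overline\Delta\le\overline{\Delta^\dagger}+\tau$, with (2) and Lemma 1(ii) on the left and (15) on the right. For all $|a|\le\sqrt\Lambda$ we obtain

$$
{\sum}'\{(1-r_i)z_i^2+r_i\Lambda+r_iU_i/2\}\le{\sum}'\min\{(z_i-a)^2,\Lambda\}+\zeta,
$$

where $\zeta=C(\log L+nN)+\tau$. The choice $a=0$ and Lemma 2(i) give

$$
{\sum}'r_iU_i\le2\zeta,\qquad{\sum}'(1-r_i)(S_i-L)_+\le\zeta,\qquad{\sum}'(1-r_i)S_i\le\kappa L+4\zeta.\tag{17}
$$

By convexity, $n(\widehat\mu_i-y_i)^2\le(1-r_i)nt_i^2+r_iwt_i^2$. In good areas we also have

$$
nt_i^2/Q(\mu_i)\le S_i+1+C(S_i-L)_+.
$$

Indeed, by (1) the left side is at most $S_i(1+Cn^{-1/4})$ if $S_i\le2L$, and at most $CS_i\le2C(S_i-L)$ otherwise. Bad areas contribute at most $CnN$ to $\mathcal E$, since $\widehat\mu_i$ lies between $y_i$ and $\widehat\xi$. So (16) and (17) yield $\mathcal E\le\kappa L+C\zeta$.

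In the known-mean case, only Case 1 occurs and only $a=0$ is available. The first two inequalities in (17) still hold, and they give $\mathcal E\le L+C\zeta$.

For the EB estimator, keep $\widehat\xi$ and $p=1$, and take $w^\dagger=\max(1,w/C_0)$. For a sufficiently large constant $C_0$, good areas satisfy $T_i^\dagger\le\Lambda+U_i/4+C$, whereas $T_i\ge\Lambda+U_i/2-C$. Hence $\sum'U_i\le C(1+nN+\tau)$, and $\mathcal E$ obeys a bound of the same form.

*Case 2: $\widehat\xi\notin J_2$.* The following argument applies to both estimators. Put $W_i=nd(y_i,\widehat\mu_i)$. By convexity, (2) and Lemma 1(i),

$$
W_i\le(1-r_i)S_i+r_iU_i\le\Delta_i+C.
$$

Good areas have $t_i\ge c$, and hence $S_i\ge cn$ and $w\le CU_i$. This gives $S_i\ge L+S_i/2$ and $T_i\ge L+U_i/4-C$, so $\Delta_i\ge L+W_i/4-C$ in good areas. There are at most $mN$ bad areas, so (15) implies

$$
\overline W\le C(1+nN+\tau).\tag{18}
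$$

In the normal and binomial models $Q$ is bounded, so $\mathcal E\le C\overline W$. With (14), the proof is complete for these models.

For the Poisson model we use the following claim, proved below: for a small constant $c_0>0$,

$$
N\le c_0\quad\Longrightarrow\quad\widehat\mu_i\le C(1+y_i)\ \text{ for all }i.\tag{19}
$$

By (1), $(\widehat\mu_i-y_i)^2\le\max(y_i,\widehat\mu_i)W_i/n$. On $\{N\le c_0\}$, this and (19) give $\mathcal E\le C(\overline W+nN)$, as required.

The same inequality always gives $(\widehat\mu_i-y_i)^2\le y_i^2+2(W_i/n)^2$. On $\{N>c_0\}$, it follows from (18) and ${\rm E}N\le c_0/2$ that

$$
\mathcal E\le Cn\{\overline{y^2}+m(\overline W/n)^2\}\le CnmN^2\le Cnm(N-{\rm E}N)^2.
$$

The last expression has bounded expectation by (14).

It remains to prove (19). If $c_0$ is small, (15) shows that some good area $j$ has $\Delta_j\le n$. A Poisson posterior mean is nondecreasing in the observation, so it suffices to consider $y_i\ge y_j$. Since $\widehat\mu_i\le\max(y_i,\widehat\xi)$, we may also assume $\widehat\xi\ge C_1(1+y_i)$ for a large constant $C_1$. The constants $C$ in the rest of the argument do not depend on $C_1$.

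The formula $d(y,\xi)=2\{y\log(y/\xi)-y+\xi\}$ gives $S_i,S_j\ge n\widehat\xi\ge n+2$. Together with $\Delta_j\le n$, this forces $\widehat p\,e^{-T_j/2}\ge e^{-n/2}/2$. Hence $U_j\le Cn$, and Lemma 1(ii) gives $w\widehat\xi\le Cn$. It follows that $\eta_i\le y_i+C$, and that $w\le n/2$ if $C_1$ is large.

Let $f_1(k)$ be the marginal probability of the count $k$ under the fitted slab. For $k\ge1$,

$$
\frac{f_1(k+1)}{f_1(k)}=\frac{k+\widehat\nu\widehat\xi}{k+1}\Big(1-\frac wn\Big)\ge\frac14 .
$$

Also $f_1(k)=e^{-T/2}k^ke^{-k}/k!$, where $e^{-k}\le k^ke^{-k}/k!\le1$. Since $ny_j\ge1$,

$$
e^{-\Delta_i/2}\ge\widehat pf_1(ny_i)\ge4^{-ny_i}\,\widehat pf_1(ny_j)\ge e^{-Cn(1+y_i)}.
$$

By (2), $1-r_i\le e^{-n\widehat\xi/4}$ for large $C_1$. Thus $(1-r_i)\widehat\xi\le C$, and (19) follows. ∎

**A6. Proof of Theorem 4.** We keep $D=1$. Since $\log v+e^2/v\ge\log e^2$ for $v>0$, (2) gives

$$
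\Delta_i\ge\max(0,\log e_i^2)\tag{20}
$$

at every hyperparameter. Hence the residuals stay bounded along a sequence minimizing $\overline\Delta$. Reducing the slab's marginal variance $1+1/\nu$ to $\max(1,\max_ie_i^2)$, when it is larger, cannot lower the likelihood. So an ML estimator exists by compactness.

Put $g(e)=e-h'(e)$ and $\varepsilon_i=y_i-\mu_i$, so that $\widehat\mu_i-\mu_i=\varepsilon_i-g(e_i)$. By convexity and (2),

$$
g(e_i)^2\le(1-r_i)e_i^2+r_i(1-B)^2e_i^2\le\Delta_i.
$$

This is a special case of a score inequality of Jiang and Zhang (2009). With (8), it gives $R^{1/2}\le1+\{1+\log(1+V)\}^{1/2}$.

Fix $\delta>0$. The last bound gives $R\le(1+\delta)\log(1+V)$ for $V$ larger than some $V_0=V_0(\delta)$. It therefore suffices to show that $R\le\log(1+V)+\delta$ for large $m$, uniformly over $V\le V_0$. Expanding the loss and using (7) and (8),

$$
R={\rm E}\widehat R+2{\rm E}\,\overline{g'-\varepsilon g}\le\log(1+V)+2{\rm E}\,\overline{g'-\varepsilon g}.\tag{21}
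$$

Let $a_i=\mu_i-x_i^t\widehat\beta$, so that $e_i=a_i+\varepsilon_i$. For $M\ge4$, let $\pi_M$ be the expected proportion of areas with $|a_i|>M-1$. By (8) and (20),

$$
\pi_M\le P(|\varepsilon_1|>M/4)+\frac{1+\log(1+V_0)}{\log(M^2/4)}.
$$

Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-M+1,M-1]$ and vanishes outside $(-M,M)$. Since $g'=1-h''\le1$, Hölder's inequality gives

$$
{\rm E}\,\overline{\{1-\chi(a)\}(g'-\varepsilon g)}\le\pi_M+(3\pi_M)^{1/4}\{1+\log(1+V_0)\}^{1/2}.
$$

Fix $M$ so large that this is at most $\delta/4$.

For the remaining part, index $g$ by $\gamma=(u,B)\in[0,1]^2$, where $u$ is the value of $r$ at $e=0$:

$$
g_\gamma(e)=e-Be\,\frac{u\exp(Be^2/2)}{1-u+u\exp(Be^2/2)}.
$$

The function $F(a,\gamma,\varepsilon)=\chi(a)\{g_\gamma'(a+\varepsilon)-\varepsilon g_\gamma(a+\varepsilon)\}$ is continuous, and $|F|\le C_M(1+\varepsilon^2)$. Gaussian integration by parts shows that it has mean zero for every fixed $(a,\gamma)$. Apply Lemma 4 with the projections of $\mu_i-x_i^t\beta$ onto $[-M,M]$. It gives ${\rm E}\,\overline{\chi(a)(g'-\varepsilon g)}\le\delta/4$ for large $m$, uniformly in $\mu$ and the covariates. Substitution in (21) completes the proof. ∎

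## References

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* **40**, 2069–2101.

Chen, J. (2024). On the robustness of posterior means. arXiv:2303.08653.

Datta, G. S., Hall, P. and Mandal, A. (2011). Model selection by testing for the presence of small-area effects, and application to area-level data. *J. Amer. Statist. Assoc.* **106**, 362–374.

Datta, G. S. and Mandal, A. (2015). Small area estimation with uncertain random effects. *J. Amer. Statist. Assoc.* **110**, 1735–1744.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* **74**, 269–277.

George, E. I. and Foster, D. P. (2000). Calibration and empirical Bayes variable selection. *Biometrika* **87**, 731–747.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2026). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

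Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32**, 1594–1649.

Lahiri, P. and Rao, J. N. K. (1995). Robust estimation of mean squared error of small area estimators. *J. Amer. Statist. Assoc.* **90**, 758–766.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201–211.

Rao, J. N. K. and Molina, I. (2015). *Small Area Estimation*, 2nd ed. Wiley.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

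Sugasawa, S., Kubokawa, T. and Ogasawara, K. (2017). Empirical uncertain Bayes methods in area-level models. *Scand. J. Statist.* **44**, 684–706. arXiv:1510.07361.

Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.* **107**, 1465–1479.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937–950.
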